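# A SHORT PROOF OF A CORRECTED PERRON TYPE THEOREM FOR SYSTEMS WITH DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with point, distributed and Volterra delays, perturbed by a term of size at most $\gamma(t)|x_t|+K_0$, where $\int_t^{t+1}\gamma\to0$. We prove that if the upper exponent of a solution exceeds an explicit threshold, then it is the real part of a characteristic zero and is the exact growth rate of the solution over windows of any fixed positive length. The threshold is $0$ if $K_0>0$. If $K_0=0$, it is set by the decay of the Volterra kernels, and it is $-\infty$ for bounded delays. The proof rests on one weighted convolution estimate and needs no decomposition of the phase space. The result is a corrected form of a theorem of De la Sen, whose printed statement we show by examples to be false in general.

**Keywords.** Perron type theorem, Delay equations, Volterra equations, Strict Lyapunov exponent, Green's function.

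## 1. Introduction

Perron's theorem says that an asymptotically small perturbation of a constant linear system creates no new growth rates: every solution that does not eventually vanish has an exact exponential rate, equal to the real part of an eigenvalue (see [1, Chapter IV, Theorem 5]). Pituk [2] proved the version for bounded delays, in which solutions decaying faster than every exponential must be excepted. Versions with infinite delay in Banach spaces are given in [3], [4]. De la Sen [5, Theorem 2.1] stated an extension allowing both Volterra terms and a bounded, nonvanishing part in the perturbation. That theorem is the subject of this paper.

The statement in [5] cannot be proved as printed, because each of its three parts has counterexamples. Theorem 2.1 below is a corrected form, and it contains the theorems of Perron and Pituk in full. Remark 2.2 lists every restriction that has been added, and Section 4 shows that none can be dropped.

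The earlier proofs known to us split the phase space by spectral projections. They need exponential estimates on the spectral subspaces, a variation of constants formula in the phase space, and an analysis of coupled inequalities to show that one component eventually dominates. None of this is used here. We start from the upper exponent of the solution and show directly that every late translate of the solution is relatively close to one fixed finite-dimensional space of exponential polynomials. This space must then be nonzero, which produces the characteristic zero. All norms on it are equivalent, which produces the lower bound on the solution. The only other tools are Fourier inversion and the residue theorem. All three kinds of delay, and the constant $K_0$, are handled at once.

The individual devices are not new. Comparing Green's functions on two vertical lines is a method of Agmon and Nirenberg [6], developed with two-sided weights by Kozlov and Maz'ya [7]. For functional differential equations it was used by Mallet-Paret [8], and by Hupkes and Verduyn Lunel [9] with the weights of center manifold theory. The quantity $M(\tau)$ below is an envelope of the same kind as Tao's frequency envelopes [10]. Our contribution is to combine these devices into a direct proof of the Perron type theorem.

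**Notation.** The symbol $|\cdot|$ denotes any norm on $\mathbf C^n$, the induced matrix norm, and the variation of a measure. We write $a^+=\max(a,0)$, and use the conventions $\log0=-\infty$ and $0/0=0$. Convolutions are taken over $\mathbf R$, and $\hat u(z)=\int e^{-zt}u(t)\,dt$, with the same notation for measures. The unit mass at $a$ is $\delta_a$. The constant $C$ may change from line to line.

## 2. Problem statement and main result

The limiting equation is

$$
\dot x(t)=(Lx)(t):=\sum_{i=0}^{m}A_ix(t-h_i)+\sum_{i=0}^{m'}\int_0^t d\alpha_i(s)A_{\alpha_i}x(t-s-h_i')+\sum_{i=m'+1}^{m'+m''}\int_0^{h_i'}d\alpha_i(s)A_{\alpha_i}x(t-s),\tag{2.1}
$$

with constant $n\times n$ matrices and nonnegative delays. The middle sum consists of the Volterra terms. The perturbed equation is

$$
\dot x(t)=(Lx)(t)+f(t,x_t).\tag{2.2}
$$

Let $h$ be the largest of the $h_i$ and $h_i'$, and put

$$
N_\ell(t)=\sup_{t-\ell\le s\le t}|x(s)|,\qquad |x_t|=N_h(t).
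$$

We use the following hypotheses.

**H.1.** The function $x$ is bounded and Borel on $[-h,0]$, is locally absolutely continuous on $[0,\infty)$, and satisfies (2.2) for almost all $t\geq 0$.

**H.2.** The $d\alpha_i$ are finite scalar or matrix measures. We denote by $v_*\in[0,\infty]$ the supremum of the $v\ge0$ such that $\int_0^\infty e^{vs}|d\alpha_i(s)|<\infty$ for all Volterra terms. If there are no such terms, $v_*=\infty$.

**H.3.** There are a constant $K_0\ge0$ and a locally integrable $\gamma\ge0$ such that

$$
|f(t,x_t)|\le\gamma(t)|x_t|+K_0\quad(t\ge0),\qquad \lim_{t\to\infty}\int_t^{t+1}\gamma(s)\,ds=0 .
$$

Each term of (2.1) defines a finite matrix measure $\eta_j$ on the half-line of lags. In the three sums these are, respectively, $A_i\delta_{h_i}$, the translate of $d\alpha_iA_{\alpha_i}$ by $h_i'$, and the restriction of $d\alpha_iA_{\alpha_i}$ to $[0,h_i']$. Set

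$$
\eta=\sum_j\eta_j,\qquad \Delta(z)=zI-\hat\eta(z).
$$

The matrix $\Delta$ plays the role of $\hat T^{-1}$ in [5]. A *characteristic zero* is a zero of $\det\Delta$ in the region where $\hat\eta$ converges absolutely. Define the upper exponent and the threshold by

$$
\mu=\limsup_{t\to\infty}\frac{\log|x(t)|}{t},\qquad
\omega=\begin{cases}0,&K_0>0,\\-v_*,&K_0=0.\end{cases}
$$

For integers $k\geq1$, write $\mu_k=\lim_{t\to\infty}t^{-k}\log|x_t|$ when the limit exists.

**Theorem 2.1.** *Under H.1–H.3 we have $\mu<\infty$, and the following statements hold.*

*(i) As $t\to\infty$,*

$$
\int_t^{t+1}\frac{(|f(s,x_s)|-K_0)^+}{|x_s|}\,ds\to0 .
$$

*If $K_0=0$, or if $|x_s|\ge1$ for all large $s$, the integrand may be replaced by $\big(|f(s,x_s)|/|x_s|-K_0\big)^+$.*

*(ii) If $\mu>\omega$, then $\mu$ is the real part of a characteristic zero, and*

$$
\lim_{t\to\infty}\frac{\log N_\ell(t)}{t}=\mu\qquad\text{for every }\ell>0.\tag{2.3}
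$$

*If in addition $h>0$ or there is no Volterra term, then $\mu_1=\mu$ and $\mu_k=0$ for $k\ge2$, in every norm. In particular, if $K_0=0$ and $v_*=\infty$, then either these conclusions hold or $e^{bt}x(t)\to0$ for every real $b$.*

*(iii) If no characteristic zero has positive real part, then $\mu\le0$. Hence $t^{-k}\log(1+|x_t|)\to0$ for all $k\ge1$. If also $\liminf_{t\to\infty}|x_t|>0$, then $\mu_k=0$ for all $k\ge1$.*

*Proof.* (i) In each case H.3 bounds the integrand by $\gamma(s)$ for large $s$.

(ii) **Step 1. Normalization.** Fix a real $b$ with $\omega<b<\mu$. Put $y(t)=\min(t,1)e^{-bt}x(t)$ for $t\ge0$ and $y(t)=0$ for $t\le0$. The upper exponent of $y$ is $\rho=\mu-b>0$. Define

$$
\zeta(ds)=e^{-bs}\eta(ds)-bI\delta_0(ds),\qquad g=\dot y-\zeta*y,\qquad y^*(t)=\max_{s\le t}|y(s)|.
$$

Since $b>-v_*$, the measure $\zeta$ has finite total variation $V$. Its characteristic matrix is $D(z)=zI-\hat\zeta(z)=\Delta(z+b)$. The function $g$ is locally integrable and vanishes for $t<0$.

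Let $\tilde x(t)=e^{bt}y(t)$. For almost all $t>h+1$,

$$
e^{bt}g(t)=f(t,x_t)+(Lx)(t)-(\eta*\tilde x)(t).
$$

The difference of the last two terms involves only the values of $x$ on $[-h,1]$. Its norm is therefore at most $C\sum_j|\eta_j|([t-1,t+h])\le Ce^{bt}$. Also $K_0e^{-bt}\le K_0$, because $b>0$ when $K_0>0$. Thus

$$
|g(t)|\le C\gamma(t)y^*(t)+C\qquad(t>h+1).\tag{2.4}
$$

As $\rho>0$, we have $y^*(t)\to\infty$, so

$$
\int_{t-1}^t|g(s)|\,ds=o\big(y^*(t)\big).\tag{2.5}
$$

Choose $d\in(0,1]$ with $dV\le\frac14$. Integrating $\dot y=\zeta*y+g$ gives $y^*(t)\le y^*(t-d)+\frac12y^*(t)$ for large $t$. Hence $y^*(t)\le2y^*(t-d)$, and $\rho<\infty$. This proves $\mu<\infty$, the case $\mu\le\omega$ being trivial.

**Step 2. Two Green's functions.** In $\operatorname{Re}z>0$ the matrix $\hat\zeta$ is holomorphic and bounded by $V$. So $D(z)$ is invertible there for $|z|>V$, and

$$
R(z):=D(z)^{-1}-z^{-1}I=z^{-1}D(z)^{-1}\hat\zeta(z)=O(|z|^{-2})\qquad(|z|\to\infty).
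$$

In particular, $\det D$ has finitely many zeros with $\operatorname{Re}z\ge\rho/2$. Take any $\varepsilon\in(0,\rho/6)$ so small that the zeros in the strip $|\operatorname{Re}z-\rho|\le3\varepsilon$, if there are any, lie on $\operatorname{Re}z=\rho$. Put $\sigma_\pm=\rho\pm2\varepsilon$ and

$$
G_\pm(t)=\mathbf 1_{t\ge0}\,I+\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma_\pm}e^{zt}R(z)\,dz\qquad(t\in\mathbf R).
$$

Move the line by $\varepsilon$, to the left if $t\ge0$ and to the right if $t<0$. No pole is met, and $\sigma_\pm-\varepsilon>0$, so

$$
|G_\pm(t)|\le Ce^{\sigma_\pm t-\varepsilon|t|}.\tag{2.6}
$$

By Fourier inversion, $\hat G_+=D^{-1}$ on $\operatorname{Re}z=\sigma_+$. Since $\sigma_+>\rho$, the transforms of $y$, of $g$ (by (2.5)) and hence of $\dot y$ converge absolutely on this line, and $D\hat y=\hat g$ there. Uniqueness of the Fourier transform and continuity give

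$$
y=G_+*g.\tag{2.7}
$$

By the residue theorem,

$$
P(t):=G_+(t)-G_-(t)=\sum_{\operatorname{Re}\lambda=\rho}\operatorname*{Res}_{z=\lambda}\,e^{zt}D(z)^{-1}.\tag{2.8}
$$

Let $E$ be the span of all translates of the columns of $P$. Its elements are sums of terms $t^ke^{\lambda t}\xi$, with $\xi\in\mathbf C^n$, bounded $k$, and finitely many $\lambda$ of real part $\rho$. So $E$ is finite-dimensional. Moreover, $E=\{0\}$ unless $\det D$ has a zero of real part $\rho$.

**Step 3. Late translates of $y$ are close to $E$.** Introduce

$$
w(t)=\max(e^{\sigma_-t},e^{\sigma_+t}),\qquad \|u\|=\sup_{t\in\mathbf R}\frac{|u(t)|}{w(t)},\qquad M(\tau)=\|y(\tau+\cdot)\|.
$$

The weight $w$ is increasing. Since $\sigma_-<\rho<\sigma_+$, the norm is finite on $E$, each $M(\tau)$ is finite, and

$$
e^{-\sigma_-\tau}M(\tau)\ge\max_{s\le\tau}e^{-\sigma_-s}|y(s)|\to\infty\qquad(\tau\to\infty).\tag{2.9}
$$

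Let $\theta>0$. We claim that, for all large $\tau$,

$$
\int_{j-1}^j|g(\tau+s)|\,ds\le\theta M(\tau)w(j)\qquad\text{for every }j\in\mathbf Z.\tag{2.10}
$$

By (2.5), choose $T>0$ with $\int_{t-1}^t|g|\le\theta y^*(t)$ for $t\ge T$. If $\tau+j\ge T$, the claim follows from $y^*(\tau+j)\le M(\tau)w(j)$. If $\tau+j\le0$, the integral vanishes. In the remaining case the integral is at most $\int_0^T|g|$, whereas $M(\tau)w(j)\ge e^{-\sigma_-\tau}M(\tau)\to\infty$. This proves (2.10).

Now write (2.7) at time $\tau+t$, and substitute $G_+=P+G_-$ in the part of the integral that precedes $\tau$:

$$
y(\tau+t)=p_\tau(t)+\int_{-\infty}^0G_-(t-s)g(\tau+s)\,ds+\int_0^\infty G_+(t-s)g(\tau+s)\,ds,
$$

where

$$
p_\tau=\int_{-\tau}^0P(\cdot-s)g(\tau+s)\,ds\in E.
$$

Consider the contribution of $[j-1,j]$ to the integrals containing $G_\pm$. Put $\sigma=\sigma_-$ if $j\le0$ and $\sigma=\sigma_+$ if $j\ge1$, so that $w(j)=e^{\sigma j}$. By (2.6) and (2.10), the contribution has norm at most

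$$
Ce^{\sigma(t-j)-\varepsilon|t-j|}\,\theta M(\tau)e^{\sigma j}\le C\theta M(\tau)\,w(t)\,e^{-\varepsilon|t-j|},
$$

with $C$ independent of $t,j,\tau,\theta$. The sum $\sum_je^{-\varepsilon|t-j|}$ is bounded uniformly in $t$, and $\theta$ is arbitrary. Therefore

$$
\|y(\tau+\cdot)-p_\tau\|=o\big(M(\tau)\big)\qquad(\tau\to\infty).\tag{2.11}
$$

**Step 4. Conclusion.** By (2.11), $\|p_\tau\|/M(\tau)\to1$. So $E\ne\{0\}$, and $\det D$ has a zero of real part $\rho$. Equivalently, $\mu$ is the real part of a characteristic zero.

The elements of $E$ are analytic, so $\max_{[-\ell,0]}|p|$ is a norm on $E$. As $\dim E<\infty$, this norm is at least $\kappa\|p\|$ for some $\kappa>0$. Since $w\le1$ on $[-\ell,0]$,

$$
\max_{[\tau-\ell,\tau]}|y|\ge\kappa\|p_\tau\|-\|y(\tau+\cdot)-p_\tau\|=(\kappa+o(1))M(\tau).\tag{2.12}
$$

By (2.9), the right side exceeds $e^{(\rho-2\varepsilon)\tau}$ for large $\tau$. Hence $\liminf\tau^{-1}\log N_\ell(\tau)\ge\mu-2\varepsilon$. Here $\varepsilon$ is arbitrarily small, and the upper limit is $\mu$ by the definition of $\mu$. This proves (2.3).

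If $h>0$, the choice $\ell=h$ gives $\mu_1=\mu$. If $h=0$ and there is no Volterra term, Gronwall's inequality gives $N_1(t+1)\le C(|x(t)|+K_0)$. Since $K_0=0$ or $\mu>0$, (2.3) again gives $\mu_1=\mu$. As $\mu$ is finite, $\mu_k=0$ for $k\ge2$. A change of norm alters the logarithms by a bounded amount. Finally, if $\omega=-\infty$, the only case left out is $\mu=-\infty$, which means that $e^{bt}x(t)\to0$ for every $b$.

(iii) If $\mu>0$, then $\mu>\omega$, and (ii) gives a characteristic zero with positive real part. So $\mu\le0$, that is, $|x_t|=O(e^{\varepsilon t})$ for every $\varepsilon>0$. The stated limits follow. □

**Remark 2.2.** The printed statement of [5, Theorem 2.1] goes beyond Theorem 2.1 in four respects. Each leads to a false assertion.

(a) For $K_0>0$, it asserts the second form of (i) with no lower bound on $|x_s|$. It also asserts that the $\mu_k$ exist for large $k$ unless the decay is superexponential, and that an exponent equal to zero is the real part of a characteristic zero. See Example 4.2.

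(b) For $K_0=0$, it does not require $\mu>-v_*$ when $v_*$ is finite. See Example 4.3.

(c) It uses $|x_t|$ even when $h=0$ and Volterra terms are present. See Example 4.4.

(d) Its hypothesis on $\gamma$ is

$$
\frac{t^{\vartheta_k-1}}{\vartheta_k!}\,e^{\beta\sigma_kt}\int_t^{t+1}\gamma(s)\,ds\to0 .
$$

Here $\sigma_k$ and $\vartheta_k$ are the real parts and multiplicities of the characteristic zeros, and $\beta$ is $1$ or $0$ according as Volterra terms are present or absent. This implies the limit in H.3 as soon as $\beta\sigma_k\ge0$ for one zero. Otherwise that limit has to be assumed, and the proof in [5] does use it. See Example 4.5. □

## 3. Asymptotic behavior

The same estimates compare $x$ with solutions of the limiting equation. By a *$\mu$-eigensolution* we mean a finite sum $q(t)=\sum q_\lambda(t)e^{\lambda t}$, with vector polynomials $q_\lambda$ and $\operatorname{Re}\lambda=\mu$, that satisfies $\dot q=\eta*q$ on $\mathbf R$. This last equation is (2.1) with the Volterra integrals extended over the whole past. For bounded delays and $K_0=0$, results of the following kind are due to Pituk [2]; compare also [5, Theorems 2.3 and 3.2].

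**Theorem 3.1.** *Assume H.1–H.3 and $\mu>\omega$.*

*(i) There are $\mu$-eigensolutions $q_\tau$ such that, for every $\ell>0$,*

$$
\max_{[\tau-\ell,\tau]}|x-q_\tau|=o\big(N_\ell(\tau)\big)\qquad(\tau\to\infty).
$$

*(ii) If $\int_t^{t+1}\gamma=O(e^{-at})$ for some $a>0$, then $x(t)=q(t)+o(e^{(\mu-\varepsilon)t})$ for some nonzero $\mu$-eigensolution $q$ and some $\varepsilon>0$.*

*Proof.* Write the residues in (2.8) as integrals over small circles in $\operatorname{Re}z>0$. Then

$$
\dot P-\zeta*P=\frac1{2\pi i}\oint e^{zt}D(z)D(z)^{-1}\,dz=0.
$$

So $e^{bt}p(t)$ is a $\mu$-eigensolution for every $p\in E$.

(i) Take $q_\tau(t)=e^{bt}p_\tau(t-\tau)$ and use (2.11) and (2.12).

(ii) In Step 2, require also that $\varepsilon\le a/4$. Since $y^*(t)=O(e^{(\rho+\varepsilon)t})$, (2.4) gives $\int_{t-1}^t|g|=O(e^{(\rho-3\varepsilon)t})$. Thus $e^{-\sigma_-s}g(s)$ is integrable. It follows that $p=P*g$ converges and belongs to $E$. By (2.6) and (2.7),

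$$
y-p=G_-*g=O(e^{(\rho-2\varepsilon)t}).
$$

As $y$ has upper exponent $\rho$, we have $p\ne0$. Take $q(t)=e^{bt}p(t)$. □

## 4. A direct consequence and some examples

*4.1 Exponential decay*

**Corollary 4.1.** *Assume H.1–H.3 with $K_0=0$ and $v_*>0$. If all characteristic zeros have negative real parts, then $x(t)\to0$ exponentially.*

*Proof.* Here $\omega<0$, so $\mu\ge0$ would contradict Theorem 2.1(ii). □

*4.2 The restrictions in Theorem 2.1 cannot be dropped*

All the examples are scalar. Any value of $h$ can be arranged by adding a point delay with coefficient zero.

**Example 4.2** ($K_0>0$ and $\mu=0$). Consider $\dot x=-x+f$ with $\gamma=0$. The only characteristic zero is $-1$.

First take $x=f=K_0=\frac12$. Then $(|f|/|x_s|-K_0)^+=\frac12$, so part (i) of [5, Theorem 2.1] fails. Also, every $\mu_k$ equals $0$, which is not the real part of a characteristic zero.

Next let $u\ge0$ be a nonzero smooth periodic function that vanishes on an interval longer than $h$. Put $x(t)=u(t)+\exp(-e^t)$, $f=\dot x+x$ and $K_0=\sup|f|<\infty$. For every $k\ge1$,

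$$
\limsup_{t\to\infty}t^{-k}\log|x_t|=0,\qquad\liminf_{t\to\infty}t^{-k}\log|x_t|=-\infty .
$$

So no $\mu_k$ exists, although $x$ does not tend to zero. By Theorem 2.1(ii), H.3 cannot hold with $K_0=0$ for this solution. Thus parts (ii) and (iii) of [5, Theorem 2.1] both fail. □

**Example 4.3** ($K_0=0$ and $\mu=-v_*$). Let $\psi\ge0$ be smooth, nonzero and supported in $[0,1]$. Put

$$
u(t)=c\sum_{j\ge1}2^{-j}\psi(t-2^j),\qquad r=\dot u+u,
$$

with $c>0$ so small that $\int|r|<1$. The kernel

$$
B=(\dot r+r)*(\delta_0-r+r*r-\cdots)
$$

is continuous and integrable, and $\hat B=(z+1)\hat r/(1+\hat r)$. The function $x(t)=e^{-t}+u(t)$, $t\ge0$, has transform $(1+\hat r)/(z+1)$. Hence $B*x=r=\dot x+x$ on $[0,\infty)$, that is,

$$
\dot x(t)=-x(t)+\int_0^tB(s)x(t-s)\,ds .
$$

Here $f=0$, and $\Delta(z)=(z+1)/(1+\hat r(z))$ has no zero with $\operatorname{Re}z\ge0$. The upper and lower limits of $t^{-1}\log|x_t|$ are $0$ and $-1$. So $\mu_1$ does not exist, and $\mu=\mu_2=\mu_3=\dots=0$ is not the real part of a characteristic zero. By Theorem 2.1(ii), $v_*=0$.

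For any $v>0$, multiply $x$ and $B$ by $e^{-vt}$ and replace the coefficient $-1$ by $-1-v$. The conclusions of Theorem 2.1(ii) then fail with $\mu=-v_*=-v$. □

**Example 4.4** ($h=0$ with a Volterra term). The function $x(t)=\cos t+\sin t$ solves

$$
\dot x(t)=x(t)-2\int_0^te^{-s}x(t-s)\,ds .
$$

Here $\mu=0>\omega=-1$, and (2.3) holds. But $|x_t|=|x(t)|$ vanishes at arbitrarily large times, so no $\mu_k$ exists. □

**Example 4.5** (the hypothesis on $\gamma$). Consider

$$
\dot x(t)=-2x(t)+\int_0^te^{-2s}x(t-s)\,ds+f,\qquad f=2x(t),
$$

with $\gamma=2$ and $K_0=0$. The function $\Delta(z)=z+2-(z+2)^{-1}$, even after continuation, vanishes only at $-1$ and $-3$. So the condition in Remark 2.2(d) holds. The solution with $x(0)=1$ has transform $(z+2)/(z^2+2z-1)$. Its exponent is $\sqrt2-1>0$, which is not the real part of a characteristic zero. □
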